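\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Band policies for the discounted control of isotropic jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite horizon discounted problems in which a L\'evy process in $\R^n$ is steered by adding jumps, each at a fixed plus a proportional cost. The process is isotropic (symmetric, if $n=1$) and the running cost is radial and convex. Under moment and growth conditions, we prove that a band policy is optimal: do nothing inside a ball, and jump radially to a smaller sphere from outside it. The noise need not be unimodal, have a density or contain a Gaussian part. The result holds when the intensity of the added jumps is bounded, for impulse control, and for random walks in discrete time, where it gives a two-sided $(s,S)$ theorem for the symmetric cash balance problem. For $n=1$ we compute the band from the joint law of the supremum and the infimum of the noise. Discrete time examples show that the conclusion can fail over a finite horizon, and also if any one of symmetry of the noise, symmetry of the cost and convexity is dropped.
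\end{abstract}

\keywords{Controlled jump measure, band policy, impulse control, cash balance problem, L\'evy process}

\maketitle

\section{Introduction}

Hern\'andez-Hern\'andez, Jacka and Mijatovi\'c \cite{HJM} set up a martingale framework in which the controller chooses the jump measure of the state. In their Example 2, jumps of total intensity at most one may be added to a real Brownian motion, at a constant price per jump. For an even, convex, polynomial running cost, they show that one should jump to the origin at full rate outside an interval and do nothing inside it. We ask whether such a rule remains optimal when the noise is itself a general jump process. Thus we minimise
\begin{equation}\label{J}
J(X,\pi):=\E\left[\int_0^\infty e^{-qt}\Big(f(X_t)+\int(\kappa+c|z|)\,\pi_t(\mathrm{d}z)\Big)\dd t\right],
\end{equation}
where $X$ moves as a L\'evy process in $\R^n$ and, in addition, jumps according to a controlled intensity measure $\pi_t$ of mass at most $\rho$.

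When interventions are made at integer times, or without delay ($\rho=\infty$), the one-dimensional version is the classical \emph{cash balance problem}. For an inventory with nonnegative demand and upward adjustments, $(s,S)$ policies are optimal whatever the law of the demand \cite{Scarf,Iglehart}. The two-sided analogue is harder. Girgis \cite{Girgis} treated the case where one of the two directions carries no fixed cost. Neave \cite{Neave} showed that, with both fixed costs positive, band policies are not optimal in general, and partial descriptions of the optimal policy were obtained later \cite{CSL}.

The positive results that we know of restrict the shape of the noise. Neave \cite{Neave} obtains a band for equal fixed costs and a symmetric quasi-convex loss, assuming quasi-concave densities and \emph{no proportional cost}. Threshold theorems in remote estimation likewise assume symmetric \emph{unimodal} increments, see \cite{CM} and its references. For Brownian noise, band policies are known to be optimal on the line \cite{CR,HST,DY} and, for a quadratic running cost and a purely fixed adjustment cost, in $\R^n$ \cite{AL}. For L\'evy noise, Yamazaki \cite{Yamazaki} computes the cost of a band in the spectrally one-sided case. Lakner and Reed \cite{LR} give a verification theorem and apply it to exponential jumps. The state of two-sided optimal stopping is similar: Mordecki and Oli\'u Eguren \cite{MO} prove a verification theorem and solve an example with exponential jumps.

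We show that in the symmetric, convex, infinite horizon problem no assumption on the shape of the noise is needed. This is so in every dimension and with both kinds of adjustment cost. More precisely, we obtain the following.
\begin{itemize}[leftmargin=0.75cm]
\item[i)] \emph{Optimal stopping.} For every isotropic random walk and every nonconstant radial convex running cost, the continuation region of the discounted stopping problem, when it is not empty, is a ball (Theorem \ref{T:stop}).
\item[ii)] \emph{Optimality of band policies.} For isotropic noise and a radial convex running cost, subject to the moment and growth conditions of Sections \ref{S:setting} and \ref{S:main}, a band policy is optimal under bounded intensity (Theorem \ref{T:rate}), in discrete time (Theorem \ref{T:discrete}) and among impulse controls (Theorem \ref{T:impulse}).
\item[iii)] \emph{Sharpness.} In discrete time, the theorem can fail with a horizon of two periods. It can also fail for asymmetric noise, for an asymmetric cost, and for the cost $|x|^\gamma$ with any $\gamma\in(0,1)$ (Proposition \ref{P:sharp}).
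\item[iv)] \emph{Explicit solution.} For $n=1$, the band and, up to a constant, the value function are given in terms of the joint law of the supremum and the infimum of the noise (Theorem \ref{T:explicit}).
\end{itemize}

The usual methods do not reach these results. The proof in \cite{HJM} and the arguments for unimodal noise show that the value function increases with $|x|$. In our setting this is false, and even for $c=0$ it may be wrong to jump to the origin (Section \ref{S:offcentre}). Backward induction in the style of Scarf is ruled out by the two-period example. We rely instead on an identity (Lemma \ref{L:identity}) which expresses the radial derivative of the break-even cost rate as a positively weighted integral of the Laplacian of the running cost. Proportional costs are then handled by subtracting the value function of the problem with $\kappa=0$. We do not treat the long-run average criterion.

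Sections \ref{S:notation} and \ref{S:setting} fix the notation and the model, and Section \ref{S:first} solves the stopping problem. The optimality theorems are in Sections \ref{S:main} and \ref{S:classes}, the counterexamples in Section \ref{S:ext}, and the explicit solution in Section \ref{S:app}. Proofs are deferred to the Appendices.

\section{Notation}\label{S:notation}

We write $B_r$ for the open ball in $\R^n$ of radius $r$ about the origin, and $\sigma$ for surface measure on $\partial B_r$ (counting measure if $n=1$). If $g$ is radial, $g(r)$ denotes its value on $\partial B_r$. A radial function is convex if and only if $r\mapsto g(r)$ is convex and nondecreasing on $[0,\infty)$. A law is \emph{isotropic} if it is invariant under all orthogonal maps. For $n=1$, radial means even and isotropic means symmetric. Averaging the translates of a radial convex function against an isotropic law gives a radial convex function, which is at least as large by Jensen's inequality.

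The symbol $C_c^2$ denotes the compactly supported $C^2$ functions on $\R^n$, and $x^+:=\max\{x,0\}$. The letter $K$ stands for a finite constant which may change from line to line. Throughout, $\kappa>0$ and $c\ge0$ are fixed, and the cost of a jump $z$ is
\[
C(z):=\kappa\one_{\{z\neq0\}}+c|z|.
\]

\section{Stochastic control setting}\label{S:setting}

Fix a discount rate $q>0$, a running cost $f:\R^n\to[0,\infty)$ and a L\'evy process $Y$ in $\R^n$ with $Y_0=0$. Let $L$ be the generator of $Y$ and $R_\lambda g:=\E\int_0^\infty e^{-\lambda t}g(\cdot+Y_t)\dd t$ its resolvent. We assume that, for some $p\ge1$:
\begin{itemize}
\item[(\textbf{H1})] $Y_1$ is isotropic and $\E|Y_1|^p<\infty$;
\item[(\textbf{H2})] $f$ is radial and convex, and $f(x)\le K(1+|x|)^p$;
\item[(\textbf{H3})] $\lim_{r\to\infty}f(r)/r>qc$, where the limit may be infinite.
\end{itemize}
Given $\rho\in(0,\infty)$, the model has three ingredients.
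\begin{itemize}[leftmargin=0.9cm]
\item[(i)] \emph{Action set.} An action is a measure $\pi$ on $\R^n\setminus\{0\}$ of total mass $|\pi|\le\rho$.
\item[(ii)] \emph{Local dynamics.} The action $\pi$ corresponds to the operator
\[
L^\pi g:=Lg+\int\big(g(\cdot+z)-g\big)\,\pi(\mathrm{d}z).
\]
\item[(iii)] \emph{Admissible pairs.} A pair $(X,\pi)$ on a filtered probability space is admissible at $x$ if $X$ is c\`adl\`ag and adapted with $X_0=x$, if $(\pi_t)$ is a predictable process of actions, and if
\[
g(X_t)-\int_0^tL^{\pi_s}g(X_{s-})\dd s
\]
is a local martingale for every $g\in C_c^2$.
\end{itemize}
The value function $V_\rho(x)$ is the infimum of \eqref{J} over the pairs admissible at $x$.

\begin{definition}[\textbf{Band policy}]
Given $0\le a<b<\infty$, put
\begin{equation}\label{Gamma}
\Gamma(x):=0\quad\text{if }|x|<b,\qquad \Gamma(x):=\frac{ax}{|x|}-x\quad\text{if }|x|\ge b.
\end{equation}
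The band policy $(a,b)$ is the feedback $\pi_t=\rho\one_{\{|X_{t-}|\ge b\}}\delta_{\Gamma(X_{t-})}$.
\end{definition}

A band policy gives an admissible pair: let $X$ follow the increments of $Y$, and add the jump $\Gamma(X_{t-})$ at each epoch of an independent Poisson process $\Pi$ of rate $\rho$.

\begin{remarks}\leavevmode
\begin{itemize}[leftmargin=0.75cm]
\item[i)] Example 2 of \cite{HJM} has $n=1$, Brownian $Y$, $\rho=1$ and $c=0$. Unlike \cite{HJM}, we do not require controls to be c\`adl\`ag, to have moments, or to determine a unique law.
\item[ii)] Condition (\textbf{H3}) excludes a degenerate case. If it fails, $f$ is $qc$-Lipschitz, and a displacement $z$ cannot save more than its proportional cost $c|z|$.
\end{itemize}
\end{remarks}

\section{First results: an optimal stopping problem}\label{S:first}

Let $\beta\in(0,1)$ and let $\xi$ be an isotropic random vector. Put $Pg:=\E g(\cdot+\xi)$, and let $(S_k)_{k\ge0}$ be the random walk with $S_0=0$ and steps distributed as $\xi$.

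Suppose first that $\xi$ has a smooth density $j$ with bounded derivatives. For $b>0$ and continuous $g$, let $T_bg$ be the unique continuous solution of
\begin{equation}\label{Tb}
T_bg(x)=g(x)+\beta\int_{B_b}j(y-x)\,T_bg(y)\dd y,\qquad x\in\R^n,
\end{equation}
and put $h_b:=T_b1$. Thus $T_bg(x)$ is the expected discounted sum of $g(x+S_k)$ before the first time $k\ge1$ at which $|x+S_k|\ge b$. In particular, $T_b$ preserves radial functions and $1\le h_b\le(1-\beta)^{-1}$.

\begin{lemma}\label{L:identity}
In this setting let $g\in C^2(\R^n)$ be radial, and put $N(b):=T_bg(b)/h_b(b)$. Then $N\in C^1(0,\infty)$, $N(0+)=g(0)$, and for all $b>0$ and $x\in\R^n$,
\begin{align}
N'(b)&=\frac{1}{\sigma(\partial B_b)\,h_b(b)^2}\int_{B_b}h_b(y)\,\Delta g(y)\dd y,\label{Nprime}\\
T_b\big(N(b)-g\big)(x)&=\int_{|x|}^bN'(r)\,h_r(x)\dd r.\label{flow}
\end{align}
\end{lemma}

When $g$ is convex, \eqref{Nprime} gives a lower bound for $N'$ that does not involve the density. This allows us to pass to arbitrary isotropic steps.

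\begin{theorem}[\textbf{Continuation region}]\label{T:stop}
Let $\xi$ be any isotropic random vector and let $s>0$. Let $F$ be radial and convex, with $F(0)=0$ and $F\not\equiv0$. The equation
\begin{equation}\label{stop}
u=(s-F+\beta Pu)^+
\end{equation}
has a unique bounded Borel solution $u$. It is continuous and radial, and $0\le u\le s/(1-\beta)$. Moreover, there is $b\in(0,\infty)$ such that $U:=s-F+\beta Pu$ is positive for $|x|<b$, zero for $|x|=b$ and negative for $|x|>b$.
\end{theorem}

\begin{remark}
The function $u(x)$ is the supremum of $\E\sum_{k<\tau}\beta^k(s-F(x+S_k))$ over stopping times $\tau$. For $g=F$, the break-even rate $N$ is the index of Gittins \cite{Gittins}, and \eqref{flow} is a running maximum representation of the kind studied in \cite{BEK}. Solving a convolution equation on a growing interval by means of the solution with right-hand side $1$ is a method of Krein \cite{Krein}. The step that we have not seen elsewhere is \eqref{Nprime}, with its consequence that the index is monotone.
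\end{remark}

\section{Control problem and optimality of band policies}\label{S:main}

All our control problems reduce to one Bellman equation. Its data $(\xi,\beta,\ell)$, where $\ell$ is a cost per period, are required to satisfy:
\begin{itemize}
\item[(\textbf{H4})] $\xi$ is isotropic with $\E|\xi|<\infty$, $\beta\in(0,1)$, and $\ell:\R^n\to[0,\infty)$ is radial and convex with $\lim_{r\to\infty}\ell(r)/r>(1-\beta)c$.
\end{itemize}

\begin{theorem}[\textbf{Bellman equation}]\label{T:bellman}
Under \emph{(\textbf{H4})} there are continuous radial functions $V,W\ge0$ and numbers $0\le a<b<\infty$ such that, with $\Gamma$ given by \eqref{Gamma},
\begin{align}
V&=\ell+\beta PW,\label{B1}\\
W(x)&=\min_{z\in\R^n}\{C(z)+V(x+z)\}=C(\Gamma(x))+V(x+\Gamma(x)),\qquad x\in\R^n.\label{B2}
\end{align}
\end{theorem}

To apply this to \eqref{J} we observe $Y$ at Poisson times, as in \cite{DW}. Let $\ee_\lambda$ be exponential with rate $\lambda$ and independent of $Y$, and set
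\begin{equation}\label{data}
\lambda:=q+\rho,\qquad \xi:=Y_{\ee_\lambda},\qquad \beta:=\rho/\lambda,\qquad \ell:=R_\lambda f.
\end{equation}
Since $\ell\ge f/\lambda$ and $1-\beta=q/\lambda$, conditions (\textbf{H1})--(\textbf{H3}) imply (\textbf{H4}).

\begin{theorem}[\textbf{Bounded intensity}]\label{T:rate}
Assume \emph{(\textbf{H1})--(\textbf{H3})} and let $\rho\in(0,\infty)$. Let $V,a,b$ be given by Theorem \ref{T:bellman} for the data \eqref{data}. Then $V_\rho=V$, and the band policy $(a,b)$ minimises \eqref{J} for every initial state.
\end{theorem}

\begin{remark}
We do not know that $V$ is $C^2$, so we do not use the verification theorems of \cite{HJM}. The proof uses an identity for the occupation measure of an admissible pair, which needs no smoothness of $V$.
\end{remark}

\section{Different classes of admissible controls}\label{S:classes}

\textbf{Case 1. Interventions at integer times.}

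Let $(\xi_k)_{k\ge1}$ be adapted to a filtration $(\mathcal F_k)$, with $\xi_{k+1}$ independent of $\mathcal F_k$ and distributed as $\xi$. A policy is an adapted sequence $(\zeta_k)_{k\ge0}$ in $\R^n$. The state and the cost are
\begin{equation}\label{Jd}
X_0=x,\quad X_{k+1}=X_k+\zeta_k+\xi_{k+1},\qquad \E\sum_{k\ge0}\beta^k\big(C(\zeta_k)+\ell(X_k+\zeta_k)\big).
\end{equation}

\begin{theorem}[\textbf{Discrete time}]\label{T:discrete}
Assume \emph{(\textbf{H4})} and let $W,a,b$ be given by Theorem \ref{T:bellman}. Then $W$ is the value function of \eqref{Jd}, and $\zeta_k=\Gamma(X_k)$ is optimal for every initial state.
\end{theorem}

For $n=1$ this is the two-sided $(s,S)$ rule: lower the balance to $a$ when it is at least $b$, and raise it to $-a$ when it is at most $-b$.

\textbf{Case 2. Impulse controls.}

Let $Y$ be a L\'evy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. An impulse control consists of stopping times $0\le\tau_1\le\tau_2\le\dots$, possibly infinite, with $\tau_i\to\infty$, and of $\mathcal F_{\tau_i}$-measurable vectors $\zeta_i$. The state and the cost are
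\begin{equation}\label{Ji}
X_t=x+Y_t+\sum_{i:\,\tau_i\le t}\zeta_i,\qquad \E\left[\int_0^\infty e^{-qt}f(X_t)\dd t+\sum_ie^{-q\tau_i}C(\zeta_i)\right].
\end{equation}
Discounted terms at an infinite time are read as zero. Let $V_\infty$ denote the value function.

\begin{theorem}[\textbf{Impulse control}]\label{T:impulse}
Assume \emph{(\textbf{H1})--(\textbf{H3})}. Then $V_\rho\downarrow V_\infty$ locally uniformly as $\rho\to\infty$. There are $0\le a<b<\infty$ such that, for every initial state, it is optimal to apply the impulse $\Gamma(y)$ as soon as the state $y$ is outside $B_b$.
\end{theorem}

\section{Finite horizon case and limits of the results}\label{S:ext}

In this section $n=1$ and $c=0$. We say that a problem has a \emph{gap} if there are initial states $x_1<x_2<x_3$ such that, at time zero, intervening is strictly better than waiting at $x_2$ and strictly worse at $x_1$ and $x_3$. In that case no policy whose inaction set is an interval is optimal for all initial states.

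\begin{proposition}\label{P:sharp}
Let $\beta\in(0,1)$. In each of the following classes there is a problem \eqref{Jd}, with bounded $\xi$ and some $\kappa>0$, which has a gap.
\begin{itemize}[leftmargin=0.9cm]
\item[\emph{i)}] Condition \emph{(\textbf{H4})} holds, but the cost is summed over $k=0,1$ only.
\item[\emph{ii)}] The step $\xi$ is symmetric, and $\ell$ is convex but not even.
\item[\emph{iii)}] The step $\xi$ is symmetric, and $\ell(x)=|x|^\gamma$ for any prescribed $\gamma\in(0,1)$.
\item[\emph{iv)}] The cost $\ell$ is even and convex, but $\xi$ is not symmetric.
\end{itemize}
\end{proposition}

\section{Applications}\label{S:app}

\subsection{Explicit solution on the line}

Let $n=1$. For the discrete time problem, put $\theta:=1-\beta$ and let $M$ and $I$ be the maximum and the minimum of $S_0,\dots,S_\ee$, where $\ee$ is independent of the walk and $\Prb(\ee=k)=\theta\beta^k$ for $k\ge0$. For the impulse problem, put $\theta:=q$ and $\ell:=f$, and let $M$ and $I$ be the supremum and the infimum of $Y$ on $[0,\ee_q]$. In both cases write $D:=M-I$, let $\ell'$ be the right derivative of $\ell$, and define
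\begin{align}
m_r(x)&:=\theta^{-1}\,\Prb(-r<x+I,\ x+M<r),\notag\\
\eta(r)&:=\frac{\E[\ell'(r-M);\,D<2r]-\theta c}{\Prb(D<2r)},\qquad
G_b(x):=\int_0^b\eta(r)\,m_r(x)\dd r.\label{G}
\end{align}
Note that $m_r(x)$ is the expected discounted time before the noise, started at $x$, leaves $(-r,r)$.

\begin{theorem}\label{T:explicit}
Let $n=1$. In Theorems \ref{T:discrete} and \ref{T:impulse} one may take for $b$ the unique solution of
\[
\sup_{x\in\R}G_b(x)=\kappa,
\]
and for $a$ any nonnegative maximiser of $G_b$. The value function equals $c|x|-G_b(x)$ up to an additive constant.
\end{theorem}

Through \eqref{data}, the discrete time formula also gives the band in Theorem \ref{T:rate}.

\subsection{Example 1 (Quadratic cost)}

Consider the impulse problem with $f(x)=x^2$. By symmetry, $(M,-I)$ and $(-I,M)$ have the same law. Hence, for every symmetric square integrable $Y$,
\[
\eta(r)=\frac{\E(2r-D)^+-qc}{\Prb(D<2r)}.
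\]
For standard Brownian motion and $\omega=\sqrt{2q}$ we have $q\,m_r(x)=1-\cosh(\omega x)/\cosh(\omega r)$ on $(-r,r)$. Integrating in $x$ gives $\E(2r-D)^+=2r-2\omega^{-1}\tanh(\omega r)$, and so $\Prb(D<2r)=\tanh^2(\omega r)$.

\subsection{Example 2 (Jumping to the origin can be wrong)}\label{S:offcentre}

Take $n=1$, $c=0$, $\ell(x)=(|x|-\frac12)^+$ and $\xi=\pm1$ with equal probabilities. Let $u$ and $U$ be as in Theorem \ref{T:stop} with $F=\ell$ and $s=\frac14$, and take $\kappa=\max u$. On $\mathbb Z$, equation \eqref{stop} is solved by $\frac14\one_{\{0\}}$, so $U(0)=\frac14$. On the other hand, $U(\pm\frac12)\ge\frac14+\frac\beta8$. Here $V$ is a constant minus $U$, by \eqref{VW} below. Therefore $V(\pm\frac12)<V(0)$. The function $V$ is not monotone in $|x|$, and $a>0$.

\appendix

\section{Proofs of Results in Section \ref{S:first}}

\subsection{Proof of Lemma \ref{L:identity}}

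\begin{proof}
After scaling $B_b$ to $B_1$, the restriction of \eqref{Tb} to $\overline{B}_b$ becomes an equation in $C(\overline B_1)$. Its integral operator has norm at most $\beta$ and is continuously differentiable in $b$ in operator norm. Hence $T_bg$ is well defined, $(b,x)\mapsto T_bg(x)$ is $C^1$, and $T_bg-g$ is smooth in $x$. Also $T_bg-g\to0$ uniformly as $b\to0$. The same applies to $h_b$, so $N$ is $C^1$ and $N(0+)=g(0)$.

Put $U_b:=T_b(N(b)-g)$. This function is radial, vanishes on $\partial B_b$ by the definition of $N$, and satisfies
\begin{equation}\label{Ub}
U_b(x)=N(b)-g(x)+\beta\int_{B_b}j(y-x)U_b(y)\dd y.
\end{equation}
Differentiate \eqref{Ub} in $b$. There is no boundary term, because $U_b=0$ on $\partial B_b$. Thus $\partial_bU_b$ solves \eqref{Tb} with the constant $N'(b)$ in place of $g$, that is,
\begin{equation}\label{db}
\partial_bU_b=N'(b)\,h_b.
\end{equation}
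Let $-\gamma$ be the outward normal derivative of $U_b$ on $\partial B_b$. Differentiating the relation $U_b(b)=0$ and using \eqref{db}, we get $\gamma=N'(b)h_b(b)$.

Since $U_b$ vanishes on $\partial B_b$, the distributional Laplacian of $\one_{B_b}U_b$ is $\one_{B_b}\Delta U_b+\gamma\sigma$. Applying $\Delta$ to \eqref{Ub} therefore gives
\[
\Delta U_b(x)=-\Delta g(x)+\beta\int_{B_b}j(y-x)\Delta U_b(y)\dd y+\beta\gamma\int_{\partial B_b}j(y-x)\,\sigma(\mathrm{d}y).
\]
Multiply by $h_b(x)$ and integrate over $B_b$. As $j$ is even, $\beta\int_{B_b}j(y-x)h_b(x)\dd x=h_b(y)-1$. Hence
\[
\int_{B_b}h_b\Delta U_b=-\int_{B_b}h_b\Delta g+\int_{B_b}(h_b-1)\Delta U_b+\gamma\,\sigma(\partial B_b)\big(h_b(b)-1\big).
\]
By the divergence theorem, $\int_{B_b}\Delta U_b=-\gamma\,\sigma(\partial B_b)$. The last display thus reduces to
\[
\gamma\,\sigma(\partial B_b)\,h_b(b)=\int_{B_b}h_b\Delta g,
\]
which is \eqref{Nprime}. Finally, for $x\ne0$ we obtain \eqref{flow} by integrating \eqref{db} from $|x|$ to $b$, since $U_{|x|}(x)=0$. The case $x=0$ follows by continuity, as $N'$ is bounded near zero by \eqref{Nprime}.
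\end{proof}

\subsection{Proof of Theorem \ref{T:stop}}

\begin{proof}
The right-hand side of \eqref{stop} is a $\beta$-contraction on bounded Borel functions. It preserves continuity, radial symmetry and the bounds $0\le u\le s/(1-\beta)$. This proves the first assertions. It also shows that $u$ vanishes outside the compact set $E:=\{F\le s/(1-\beta)\}$.

Let $\xi_\varepsilon:=\xi+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector, and let $P_\varepsilon$ be the corresponding operator. Let $F_\varepsilon$ be the convolution of $F$ with a smooth radial probability density supported in $B_\varepsilon$. Then $F_\varepsilon\ge F$ is smooth, radial and convex, and $F_\varepsilon\to F$ locally uniformly. Take $\varepsilon$ so small that $F_\varepsilon(0)<s$.

Apply Lemma \ref{L:identity} to $\xi_\varepsilon$ and $g=F_\varepsilon$. Since $\Delta F_\varepsilon\ge0$ and $1\le h_r\le(1-\beta)^{-1}$, formula \eqref{Nprime} and the divergence theorem give
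\begin{equation}\label{lower}
N'(r)\ge(1-\beta)^2F_\varepsilon'(r)\ge0.
\end{equation}
As $F$ is unbounded, there is $b_\varepsilon>0$ with $N(b_\varepsilon)=s$, and \eqref{lower} shows that $b_\varepsilon$ stays bounded as $\varepsilon\to0$. Put $U^\varepsilon:=T_{b_\varepsilon}(s-F_\varepsilon)$. By \eqref{flow}, \eqref{lower} and $h_r\ge1$,
\begin{equation}\label{sign}
U^\varepsilon(b_\varepsilon)=0,\qquad \operatorname{sgn}(b_\varepsilon-|x|)\,U^\varepsilon(x)\ge(1-\beta)^2\,|F_\varepsilon(b_\varepsilon)-F_\varepsilon(x)|.
\end{equation}
In particular $u^\varepsilon:=(U^\varepsilon)^+$ equals $\one_{B_{b_\varepsilon}}U^\varepsilon$. Hence \eqref{Tb} reads $U^\varepsilon=s-F_\varepsilon+\beta P_\varepsilon u^\varepsilon$, and $u^\varepsilon$ is the bounded solution of \eqref{stop} for $(\xi_\varepsilon,F_\varepsilon)$.

Both $u^\varepsilon$ and $u$ vanish outside $E$, so
\[
(1-\beta)\|u^\varepsilon-u\|_\infty\le\sup_E|F_\varepsilon-F|+\beta\|P_\varepsilon u-Pu\|_\infty.
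\]
The right-hand side tends to zero because $u$ is uniformly continuous. Thus $U^\varepsilon\to U$ locally uniformly. Along a subsequence $b_\varepsilon\to b$, and \eqref{sign} holds for $U$, $F$ and $b$. From $U(b)=0$ we get $F(b)\ge s>F(0)$. Therefore $b>0$ and, by convexity, $F(r)\neq F(b)$ for all $r\ne b$. This gives the strict signs.
\end{proof}

\section{Proofs of Results in Sections \ref{S:main} and \ref{S:classes}}

\subsection{Proof of Theorem \ref{T:bellman}}\label{A:bellman}

\begin{proof}
\emph{Step 1: the problem without fixed cost.} Put $W^{(0)}:=0$ and
\[
W^{(k+1)}(x):=\inf_y\big\{\ell(y)+\beta PW^{(k)}(y)+c|x-y|\big\}.
\]
By induction, these functions are nonnegative, radial, convex, $c$-Lipschitz and nondecreasing in $k$, and the infimum may be restricted to $|y|\le|x|$. The sequence $W^{(k)}(0)$ is bounded, because $W^{(k+1)}(0)\le\ell(0)+\beta W^{(k)}(0)+\beta c\,\E|\xi|$. So $W^{(k)}$ converges locally uniformly to a radial, convex, $c$-Lipschitz function $W_0\ge0$, and
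\[
W_0(x)=\inf_y\{V_0(y)+c|x-y|\},\qquad\text{where } V_0:=\ell+\beta PW_0 .
\]
The function $V_0$ is radial and convex. Let $b_0$ be the infimum of those $r\ge0$ at which its right radial derivative exceeds $c$. Then $b_0<\infty$. Indeed, otherwise $W_0=V_0\ge\ell+\beta W_0$, so that $\ell\le(1-\beta)W_0$, contrary to (\textbf{H4}).

We have $W_0(r)=V_0(r)$ for $r\le b_0$, and $W_0(r)=V_0(b_0)+c(r-b_0)$ for $r\ge b_0$. Define the radial functions
\begin{equation}\label{Fw}
F:=V_0-W_0,\qquad w(r):=W_0(r)-W_0(b_0)-c(r-b_0).
\end{equation}
The profile of $F$ vanishes on $[0,b_0]$, and is convex and strictly increasing on $[b_0,\infty)$. So $F$ satisfies the assumptions of Theorem \ref{T:stop}. The profile of $w$ is nonnegative and nonincreasing, and vanishes on $[b_0,\infty)$.

\emph{Step 2: choice of the band.} For $s\ge0$ let $u_s$ solve \eqref{stop} with this $F$. The function $u_s-w$ is continuous with compact support. Its maximum is zero for $s=0$ and is at least $s-w(0)$ in general. The maximum is continuous in $s$, because $\|u_s-u_{s'}\|_\infty\le|s-s'|/(1-\beta)$. Hence we can fix $s>0$ and $a\ge0$ such that $u:=u_s$ satisfies
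\begin{equation}\label{kappa}
u\le\kappa+w\ \text{ on }\R^n,\qquad u(a)=\kappa+w(a).
\end{equation}
Let $U$ and $b$ be given by Theorem \ref{T:stop}. Since $u(a)>0$ and $U\ge s$ on $\overline B_{b_0}$, we have $a<b$ and $b_0<b$. Define
\begin{equation}\label{VW}
W:=W_0-u+\frac{s}{1-\beta},\qquad V:=W_0-U+\frac{s}{1-\beta}.
\end{equation}
Then $V\ge W\ge0$, and $V=W$ on $\overline B_b$. Equation \eqref{B1} holds because
\[
\ell+\beta PW=W_0+F-\beta Pu+\frac{\beta s}{1-\beta}=V.
\]

\emph{Step 3: no jump improves on $W$.} We claim that
\begin{equation}\label{Klip}
W(x)-W(y)\le\kappa+c|x-y|,\qquad x,y\in\R^n.
\end{equation}
If $|x|\ge b_0$, then $w(x)=0$, and \eqref{Fw} and \eqref{kappa} give
\begin{equation}\label{outer}
W(x)-W(y)=c(|x|-|y|)+u(y)-w(y)-u(x)\le c|x-y|+\kappa.
\end{equation}
Suppose now that $|x|<b_0$. Put $\delta:=|x-y|$, $r:=(b_0-\delta)^+$ and $\tau:=\inf\{k:|x+S_k|>b_0\}$. We have $u\le s+\beta Pu$ everywhere, with equality on $\overline B_{b_0}$, where $F=0$. Since $u$ is bounded and nonnegative, optional stopping at $\tau$ gives
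\[
u(x)\ge s\,\E\sum_{k<\tau}\beta^k,\qquad u(y)\le s\,\E\sum_{k<\tau}\beta^k+\E\big[\beta^\tau u(y+S_\tau);\,\tau<\infty\big].
\]
On $\{\tau<\infty\}$ we have $|y+S_\tau|\ge r$. By \eqref{kappa} and the monotonicity of $w$, it follows that
\[
u(y)-u(x)\le\kappa+w(r).
\]
Next, $t\mapsto W_0(t^+)$ is convex and nondecreasing on $\R$, and $|y|\ge(|x|-\delta)^+$. Hence
\[
W_0(x)-W_0(y)\le W_0(b_0)-W_0(r)=c(b_0-r)-w(r)\le c\delta-w(r).
\]
Adding the last two displays proves \eqref{Klip}.

\emph{Step 4: conclusion.} By \eqref{Klip} and $W\le V$, we have $W(x)\le C(z)+V(x+z)$ for all $x$ and $z$. If $|x|<b$, equality holds for $z=0$. If $|x|\ge b$, take $y=ax/|x|$. Then $u(x)=0$ and $u(y)-w(y)=\kappa$, so \eqref{outer} is an equality. Since $W(y)=V(y)$, equality holds for $z=\Gamma(x)$. This proves \eqref{B2}.
\end{proof}

Below we shall use the bound $W(x)\le V(0)+\kappa+c|x|$, which follows from \eqref{B2}. We also need the following consequence of (\textbf{H1}). For a L\'evy process, $\E|Y_1|^p<\infty$ implies $\E\sup_{t\le1}|Y_t|^p<\infty$ \cite[Theorem 25.18]{Sato}. Splitting time into unit intervals, we get
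\begin{equation}\label{moments}
\E\sup_{s\le t}|Y_s|^p\le K(1+t)^p,\qquad \E\sup_{t\ge0}e^{-qt/2}|Y_t|^p<\infty.
\end{equation}

\subsection{Proof of Theorem \ref{T:rate}}

\begin{proof}
Let $(X,\pi)$ be admissible at $x$, and put $\bar\pi_t:=\pi_t+(\rho-|\pi_t|)\delta_0$. Take a smooth compactly supported $\psi$ and let $g:=R_\lambda\psi$. Then $Lg=\lambda g-\psi$. The function $g$ and its derivatives vanish at infinity, so $g$ is a limit in the $C^2$ norm of functions in $C_c^2$. Moreover $\|L^\pi h\|_\infty\le K\|h\|_{C^2}$ uniformly over actions. Hence $g(X_t)-\int_0^tL^{\pi_s}g(X_s)\dd s$ is a true martingale, and therefore
\[
g(x)+\E\int_0^\infty e^{-qt}(L^{\pi_t}g-qg)(X_t)\dd t=0.
\]
Since $L^{\pi_t}g-qg=-\psi+\int g(\cdot+z)\bar\pi_t(\mathrm{d}z)$, this says that
\begin{equation}\label{occ}
\E\int_0^\infty e^{-qt}\psi(X_t)\dd t=R_\lambda\psi(x)+\E\int_0^\infty e^{-qt}\int R_\lambda\psi(X_t+z)\,\bar\pi_t(\mathrm{d}z)\dd t.
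\end{equation}
Each side is the integral of $\psi$ against a finite measure. So \eqref{occ} holds for all Borel $\psi\ge0$.

For the data \eqref{data}, equation \eqref{B1} reads $V=R_\lambda(f+\rho W)$. Suppose that $\E\int_0^\infty e^{-qt}|X_t|\dd t<\infty$. Use \eqref{occ} with $\psi=f+\rho W$, add the cost of the jumps to both sides, and subtract the finite quantity $\rho\,\E\int_0^\infty e^{-qt}W(X_t)\dd t$. This yields
\begin{equation}\label{gap}
J(X,\pi)=V(x)+\E\int_0^\infty e^{-qt}\int\big(C(z)+V(X_t+z)-W(X_t)\big)\,\bar\pi_t(\mathrm{d}z)\dd t.
\end{equation}
By \eqref{B2}, the integrand is nonnegative, and the integral vanishes for the band policy.

It remains to check the integrability assumption. It holds for every pair of finite cost, since $|y|\le K(1+f(y))$ by (\textbf{H3}). Under the band policy, interventions decrease $|X|$, so
\begin{equation}\label{bandmom}
|X_t|\le|x|+2(\Pi_t+1)\sup_{s\le t}|Y_s|.
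\end{equation}
By \eqref{moments}, $\E|X_t|^p$ then grows at most polynomially in $t$, and the assumption holds again.
\end{proof}

\subsection{Proof of Theorem \ref{T:discrete}}

\begin{proof}
Iterating \eqref{B1} and \eqref{B2}, we obtain for every policy and every $i\ge1$
\[
W(x)\le\E\sum_{k<i}\beta^k\big(C(\zeta_k)+\ell(X_k+\zeta_k)\big)+\beta^i\,\E W(X_i),
\]
with equality if $\zeta_k=\Gamma(X_k)$. As $W\ge0$, the band policy costs at most $W(x)$. By (\textbf{H4}) and the linear growth of $W$,
\[
W(X_i)\le K\big(1+\ell(X_{i-1}+\zeta_{i-1})+|\xi_i|\big).
\]
So $\beta^i\E W(X_i)\to0$ for any policy of finite cost, and that cost is at least $W(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:impulse}}\label{A:impulse}

\begin{proof}
Let $V_\rho,W_\rho,a_\rho,b_\rho$ correspond to the data \eqref{data}, and put $\varphi(x):=(1+|x|)^p$. Constants below do not depend on $\rho$.

\emph{Step 1: compactness.} The function $g:=R_q\varphi$ is radial and convex, and $g\le K\varphi$. By the resolvent identity, $g=R_\lambda(\varphi+\rho g)$. Apply \eqref{occ} to the optimal band pair $(X,\pi)$ with $\psi=\varphi+\rho g$. All terms are finite by \eqref{bandmom}, and interventions do not increase $g$. Hence
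\[
\E\int_0^\infty e^{-qt}\varphi(X_t)\dd t\le g(x)\le K\varphi(x).
\]
By (\textbf{H2}), $|f(y+z)-f(y)|\le K|z|\varphi(y)$ for $|z|\le1$. Since $(X+z,\pi)$ is admissible at $x+z$, we deduce that $V_\rho(x+z)-V_\rho(x)\le K|z|\varphi(x)$ for $|z|\le1$. Also $0\le W_\rho\le V_\rho\le R_qf\le K\varphi$, and $V_\rho$ is nonincreasing in $\rho$. So $V_\rho$ decreases locally uniformly to a continuous radial function $v$.

By \eqref{B2}, $W_\rho$ is the minimum of $V_\rho$ and a $c$-Lipschitz function. Thus the $W_\rho$ are also locally equi-Lipschitz. We have
\[
V_\rho=R_\lambda f+\frac\rho\lambda\,\E W_\rho(\cdot+Y_{\ee_\lambda}),
\]
and $\E|Y_{\ee_\lambda}|^p\to0$ as $\rho\to\infty$. It follows that $W_\rho\to v$ locally uniformly as well. Letting $\rho\to\infty$ in \eqref{B2} gives
\begin{equation}\label{vC}
v(x)\le C(z)+v(x+z)\quad\text{for all }x,z;\qquad\text{in particular}\quad v(x)\le v(0)+\kappa+c|x|.
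\end{equation}
Pass to a sequence along which $a_\rho\to a$ and $b_\rho\to b$ in $[0,\infty]$.

\emph{Step 2: Dynkin's formula.} The resolvent identity turns $V_\rho=R_\lambda(f+\rho W_\rho)$ into
\[
V_\rho=R_q\big(f-\rho(V_\rho-W_\rho)\big).
\]
Here $V_\rho-W_\rho$ is nonnegative and vanishes on $B_{b_\rho}$. Apply the strong Markov property at a stopping time $\tau$, and let $\rho\to\infty$ using \eqref{moments}. We obtain
\begin{equation}\label{dynkin}
v(x)\le\E\left[\int_0^\tau e^{-qt}f(x+Y_t)\dd t+e^{-q\tau}v(x+Y_\tau)\right],
\end{equation}
with equality for $\tau=\tau(r):=\inf\{t\ge0:|x+Y_t|\ge r\}$ whenever $r<b$.

If $b=\infty$, letting $r\to\infty$ gives $v=R_qf\ge f/q$. This contradicts \eqref{vC} and (\textbf{H3}), so $b<\infty$. Now let $r\uparrow b$ and put $\tau^*:=\lim\tau(r)\le\tau(b)$. L\'evy processes are quasi-left-continuous \cite[Proposition I.7]{Bertoin}, so $Y_{\tau(r)}\to Y_{\tau^*}$ almost surely on $\{\tau^*<\infty\}$. Hence $\tau^*=\tau(b)$. By dominated convergence, equality holds in \eqref{dynkin} for $\tau=\tau(b)$ too.

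Passing to the limit in \eqref{B2} for $|x|>b$, and using continuity, we get
\begin{equation}\label{vband}
v(x)=\kappa+c(|x|-a)+v(a),\qquad |x|\ge b.
\end{equation}
Taking $|x|=b$ shows that $a\ne b$, as $\kappa>0$. Thus $a<b$.

\emph{Step 3: verification.} Between two interventions of the band policy, $Y$ moves by at least $b-a$. Since $Y$ is c\`adl\`ag, these intervention times tend to infinity, and the policy is an impulse control. Given any impulse control, apply \eqref{dynkin} conditionally between successive interventions, and \eqref{vC} at each of them. This gives, for every $k$,
\[
v(x)\le\E\left[\int_0^{\tau_k}e^{-qt}f(X_t)\dd t+\sum_{i\le k}e^{-q\tau_i}C(\zeta_i)+e^{-q\tau_k}v\Big(x+Y_{\tau_k}+\sum_{i\le k}\zeta_i\Big)\right].
\]
For the band policy this is an equality, by Step 2 and \eqref{vband}. As $v\ge0$, its cost is at most $v(x)$.

For a control of finite cost, the last term in the expectation is at most
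\[
e^{-q\tau_k}\big(v(0)+\kappa+c|x|+c|Y_{\tau_k}|\big)+\sum_{i\le k}e^{-q\tau_k}c|\zeta_i|.
\]
The sum is dominated term by term by the integrable series $\sum_ie^{-q\tau_i}c|\zeta_i|$. By \eqref{moments} and dominated convergence, the whole expression tends to zero in $L^1$. So every control costs at least $v(x)$. Therefore $v=V_\infty$ and the band policy is optimal.
\end{proof}

\section{Proofs of Results in Sections \ref{S:ext} and \ref{S:app}}

\subsection{Proof of Proposition \ref{P:sharp}}

\begin{proof}
$i)$ Take $\kappa=1$. For small $\varepsilon>0$ put $d:=\frac2{2+\beta}+2\varepsilon<1$ and $\ell(x):=|x|+\varepsilon^{-1}(|x|-d)^+$. Let $\xi$ equal $0$ with probability $\frac12$, and each of $\pm2d$ with probability $\frac14$. The value of the last period is $\ell\wedge1$. So at time zero one compares $H(x)$ with $1+\min H$, where $H:=\ell+\beta P(\ell\wedge1)$.

Since $\ell\ge1$ for $|x|\ge d+\varepsilon$, we have $H(x)=(1+\frac\beta2)|x|+\frac\beta2$ for $|x|\le d-\varepsilon$. Elsewhere $H\ge\ell>\frac23$. Hence $\min H=H(0)=\frac\beta2$, and $H(d-\varepsilon)>1+\frac\beta2$. On the other hand, for small $\varepsilon$,
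\[
H(d)=1+\tfrac\beta2+(2+\beta)\varepsilon-\tfrac\beta4(1-d)<1+\tfrac\beta2.
\]
So $0<d-\varepsilon<d$ is a gap.

The other three cases share a reduction. Let $\ell\ge0$ be continuous with $\ell(0)=0$ and $\ell(x)\to\infty$ as $|x|\to\infty$. Let $\xi$ be arbitrary and $s>0$. Let $u$ be the bounded solution of \eqref{stop} with $F=\ell$, put $U:=s-\ell+\beta Pu$, and take $\kappa:=\max u$. Then $W:=\frac s{1-\beta}-u$ and $V:=\frac s{1-\beta}-U$ satisfy
\[
V=\ell+\beta PW,\qquad W=\min\{V,\kappa+\min V\}.
\]
As $W$ is bounded, the iteration in the proof of Theorem \ref{T:discrete} shows that it is the value function. Waiting at $x$ costs $V(x)$, and the best intervention costs $\frac{s}{1-\beta}$. Since $U(0)\ge s>0$, it suffices to find a point where $U<0$ lying between $0$ and a point where $U>0$.

$ii)$ Let $\xi=\pm1$ with equal probabilities. Choose $\frac2{2+\beta}<s<x_0<1$ and put $\ell(x):=\max\{x,-x/(1-x_0)\}$. On the lattice $x_0+\mathbb Z$ we have $\ell>s$. So $u=0$ on this lattice, and $U(x_0)<0$. However, $U(1)\ge s-1+\frac\beta2s>0$.

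$iii)$ Keep the same $\xi$. Choose $\delta>0$ so small that $\delta^\gamma<\frac12$ and $(1-\delta)^\gamma+\frac\beta2\delta^\gamma>1$. Then choose $s$ with
\[
1<(1+\tfrac\beta2)s<(1-\delta)^\gamma+\tfrac\beta2\delta^\gamma.
\]
On $-\delta+\mathbb Z$, equation \eqref{stop} is solved by $(s-\delta^\gamma)\one_{\{-\delta\}}$, and the second inequality says that $U(1-\delta)<0$. The first inequality gives $U(1)>0$, as in $ii)$.

$iv)$ Put $s:=1$, $d:=1+\frac\beta4$ and $\varepsilon:=\beta^2/32$. Let $\xi$ equal $-d$ or $d+1+2\varepsilon$ with equal probabilities, and let
\[
\ell(x):=|x|+\frac{(|x|-d)^+}{\varepsilon(1-\beta)}.
\]
Then $u(x)=0$ for $|x|\ge d+\varepsilon$, so $U(-1-\varepsilon)=-\varepsilon<0$. But $u(0)\ge1$ gives $u(d)\ge1-d+\frac\beta2=\frac\beta4$. Hence $U(-1-2\varepsilon)\ge-2\varepsilon+\frac{\beta^2}8>0$.
\end{proof}

\subsection{Proof of Theorem \ref{T:explicit}}

We begin in discrete time, with the notation of Section \ref{S:app}. Put $M^x:=\max_{k\le\ee}|x+S_k|$, so that $\theta m_r(x)=\Prb(M^x<r)$. By Fubini's theorem, for any locally finite signed measure $\mu$,
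\begin{equation}\label{fub}
\theta\int m_r\dd\mu=\E\big[\mu\big((-r-I,\,r-M)\big);\,D<2r\big].
\end{equation}
Recall also that $(M,-I)$ and $(-I,M)$ have the same law.

\begin{lemma}\label{L:cond}
Let $\xi$ be symmetric and let $g$ be even and locally Lipschitz. Define
\[
N_g(r):=g(0)+\int_0^r\E[g'(t-M)\mid D<2t]\dd t.
\]
Then for every $x\in\R$ and every bounded Borel $\chi$ with bounded support,
\begin{equation}\label{cond}
\E\big[g(x+S_\ee)\chi(M^x)\big]=\E\big[N_g(M^x)\chi(M^x)\big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\xi$ and $g$ are as in Lemma \ref{L:identity}. Then $h_r=m_r$ on $(-r,r)$. By \eqref{fub} and symmetry,
\[
\theta\int_{-r}^rh_r\,g''=2\,\E[g'(r-M);D<2r],\qquad \theta\int_{-r}^rh_r=\E(2r-D)^+.
\]
Differentiating \eqref{Tb} gives $\partial_rh_r=\beta h_r(r)\,T_r\big(j(r-\cdot)+j(-r-\cdot)\big)$. Since $j$ is even, $\int_{-r}^rT_r\psi=\int_{-r}^rh_r\psi$ for continuous $\psi$. Therefore
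\[
\frac{\mathrm d}{\mathrm dr}\int_{-r}^rh_r=2h_r(r)+2h_r(r)\big(h_r(r)-1\big)=2h_r(r)^2.
\]
It follows that $\theta h_r(r)^2=\Prb(D<2r)$, and \eqref{Nprime} shows that $N=N_g$. For $|x|<b$, identity \eqref{flow} now reads
\[
\E\big[N_g(b)-g(x+S_\ee);\,M^x<b\big]=\E\big[N_g(b)-N_g(M^x);\,M^x<b\big].
\]
As $b>|x|$ is arbitrary and $M^x\ge|x|$, this proves \eqref{cond} in the smooth case.

For a general symmetric $\xi$, add an independent $N(0,\varepsilon^2)$ variable to each step. As $\varepsilon\to0$, the variables $S_\ee$, $M$, $I$ and $M^x$ converge almost surely. We have $\Prb(D<2t)\ge\theta$, and $\Prb(D=2t)=0$ for all but countably many $t$. So $N_g$ converges locally uniformly. This gives \eqref{cond} for continuous $\chi$, and hence for Borel $\chi$.

Finally, mollify a locally Lipschitz $g$. The derivatives converge almost everywhere and are locally bounded. By Fubini's theorem and dominated convergence, $N_g$ again converges locally uniformly, and \eqref{cond} follows.
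\end{proof}

\begin{proof}[Proof of Theorem \ref{T:explicit}]
\emph{Step 1: discrete time.} Put $g_0(x):=|x|-\beta\E|x+\xi|$. Its distributional second derivative is $2\delta_0-2\beta\,\Prb(\xi\in\cdot)$. Take this measure as $\mu$ in \eqref{fub}. Since $m_r(0)=1+\beta\E m_r(\xi)$, we get
\[
\E[g_0'(r-M);D<2r]=\theta
\]
for all but countably many $r$. Hence $g:=\ell-cg_0$ satisfies $N_g'=\eta$ almost everywhere.

With the notation of Section \ref{A:bellman}, put $G:=u-w$. By \eqref{Fw}, \eqref{kappa} and \eqref{VW}, there is a constant $k_0$ such that
\[
W(x)=c|x|+k_0-G(x),\qquad \max G=\kappa,\qquad G(x)=0\ \text{ for }|x|\ge b,
\]
and $a$ was an arbitrary nonnegative maximiser of $G$. On $[-b,b]$ we have $W=\ell+\beta PW$, that is, $G=\theta k_0-g+\beta PG$. Iterating this equation and applying Lemma \ref{L:cond}, we find
\[
\theta G(x)=\E\big[\theta k_0-g(x+S_\ee);\,M^x\le b\big]=\E\big[\theta k_0-N_g(M^x);\,M^x\le b\big].
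\]
At $x=b$ the left-hand side vanishes, while $M^b\ge b$ and $\Prb(M^b=b)\ge\theta$. So $\theta k_0=N_g(b)$, and therefore
\[
\theta G(x)=\int_0^b\eta(r)\,\Prb(M^x<r)\dd r=\theta G_b(x).
\]

\emph{Step 2: impulse control.} For the data \eqref{data}, the path $(S_0,\dots,S_\ee)$ has the law of $Y$ observed at time $0$ and at the epochs of $\Pi$ before $\ee_q$. Let $M_\rho,I_\rho,D_\rho$ refer to these observations, and put $f_\rho:=\lambda R_\lambda f$. By Step 1, $W_\rho(x)=c|x|+k_\rho-G^\rho(x)$ for a constant $k_\rho$, where $\max G^\rho=\kappa$ and
\[
G^\rho(x)=\int_0^{b_\rho}\big(\E[f_\rho'(r-M_\rho);D_\rho<2r]-qc\big)\,\frac{\Prb(-r<x+I_\rho,\ x+M_\rho<r)}{q\,\Prb(D_\rho<2r)}\dd r.
\]
The event in the numerator implies $D_\rho<2r$. So the integrand is bounded in absolute value by $f_\rho'(r)/q+c$.

Couple the Poisson processes so that their sets of epochs increase with $\rho$. By right-continuity, $(M_\rho,I_\rho)$ converges almost surely to the pair $(M,I)$ of the impulse problem. The convex functions $f_\rho$ converge locally uniformly to $f$. Hence their derivatives are locally bounded, and $f_\rho'(y_\rho)\to f'(y)$ whenever $y_\rho\to y$ and $f$ is differentiable at $y$. For each $x$, the integrand therefore converges to $\eta(r)m_r(x)$ for all but countably many $r$.

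Thus $G^\rho\to G_b$ pointwise along the sequence chosen in Section \ref{A:impulse}. As $W_\rho\to V_\infty$ locally uniformly, the constants $k_\rho$ converge and $G^\rho\to G_b$ uniformly. So $V_\infty(x)-c|x|+G_b(x)$ is constant, and $\max G_b=\kappa$. Every nonnegative maximiser $a$ of $G_b$ then satisfies $a<b$ and \eqref{vband}, and hence gives an optimal band.

\emph{Step 3: uniqueness of $b$.} In both cases, by symmetry,
\[
2\,\E[\ell'(r-M);D<2r]=\E\big[\ell'(r-M)+\ell'(r+I);\,D<2r\big].
\]
On $\{D<2r\}$ we have $r-M>-(r+I)$. Since $\ell$ is even and convex, the integrand on the right is nonnegative there, and it is nondecreasing in $r$. So the numerator of $\eta$ is nondecreasing.

Suppose that $\sup G_{b_1}>0$. Then $\eta$ is positive somewhere in $(0,b_1)$, and hence on all of $[b_1,\infty)$. Also $G_{b_1}$ vanishes outside $(-b_1,b_1)$. On that interval, $m_r\ge\theta^{-1}\Prb(D<r-b_1)>0$ for every $r>b_1$. Consequently $\sup G_{b_2}>\sup G_{b_1}$ for all $b_2>b_1$, and the equation $\sup G_b=\kappa$ has at most one solution.
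\end{proof}

\end{document}
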